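# Optimistic Allocation for Stochastic Subgradient Methods: The Price of Learning the Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize a sum of $K$ nonsmooth convex functions, a stochastic subgradient method should query each term in proportion to the size of its subgradients. When these sizes are unknown, the sampling distribution must be learned during the optimization. We determine what this costs, up to absolute constants and for every list of sizes. We give two strategies that sample in proportion to an optimistic index, and we prove matching lower bounds for all randomized algorithms. With $n\ge K$ queries and bounded noisy subgradients, the additional error is $K/n$ times the Euclidean norm of the list. With exact subgradients, the largest $\Theta(n/K)$ entries drop out of this norm. In the worst case, the importance sampling rate therefore becomes attainable after order $K^2$ noisy queries, or order $K^{3/2}$ exact ones, and not before.

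**Keywords:** Importance Sampling, Stochastic Optimization, Adaptive Allocation

## 1. Introduction

Suppose that a classifier is trained with the hinge loss on data held by $K$ sources. At each step the learner asks one source for a subgradient at the current parameters. Some sources return small vectors and can be consulted rarely. Others return large ones, and consulting them rarely makes the reweighted updates very noisy. The learner does not know beforehand which sources are which. It cannot find out by an initial survey either, since a source that is quiet at the starting point may dominate elsewhere.

If the sizes are known, importance sampling replaces their root mean square by their average in the convergence rate [18], a gain of up to $\sqrt K$. A long line of work asks whether this gain can be obtained without prior knowledge. Namkoong et al. [8], Salehi et al. [12] and Borsos et al. [1] treat the choice of the distribution as a bandit problem. Their regret bounds on the cumulative variance grow as $\sqrt n$ or $n^{2/3}$. This adds terms of order $n^{-3/4}$ or $n^{-2/3}$ to the optimization error, with polynomial factors in $K$ and a dependence on a known bound on the gradients. Related samplers, mostly for smooth objectives, appear in [4, 7, 13, 17]. To our knowledge, no lower bound has been proved for the nonsmooth problem, so it has remained open whether any additional term is necessary and how large it must be.

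Our approach comes from Carpentier et al. [2], who study the estimation of $K$ means with unknown variances (see [3] for stratified sampling). We borrow two ideas. The first is to pull each arm in proportion to an estimate of its variability plus a bonus, and to analyze each arm at a suitably chosen last pull. The second is their finding that adaptive decisions are harmless when they are independent of the noise being averaged, as happens for Gaussian arms. In optimization, the law of an arm changes with the query point, so past answers give no valid confidence bound. We instead bound the total damage done by all failures of the index, and we create the independence by pilot runs.

Let $g_1\ge\dots\ge g_K$ bound the subgradient norms of the terms, and let $g_{>m}$ be this list without its first $m$ entries. With known bounds, the optimal error is of order $\|g\|_1/\sqrt n$. Our results are the following.

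- For noisy subgradients, a strategy with no tuning parameter, SM-AS, has error $O(\|g\|_1/\sqrt n+K\|g\|_2/n)$. The full bound separates second moments from ranges.
- For exact subgradients, a second strategy, PE-AS, reaches error $O(\|g\|_1/\sqrt{Km}+\|g_{>m}\|_2/m)$ with $9Km$ queries.
- Both bounds are optimal for every list, with no logarithmic gap, even among algorithms that know the list up to its order.

Over all lists with $\|g\|_1\le1$, and for $n\ge K$, the worst-case errors have the following orders.

| Setting | Error |
|---|---|
| Known bounds | $n^{-1/2}$ |
| Standard guarantee for uniform sampling | $(K/n)^{1/2}$ |
| Unknown bounds, noisy subgradients (this paper) | $n^{-1/2}+K/n$ |
| Unknown bounds, exact subgradients (this paper) | $n^{-1/2}+(K/n)^{3/2}$ |

## 2. Preliminaries

Let $X$ be the unit Euclidean ball of $\mathbb R^d$ and $\Pi$ the projection onto it. The objective is $F=\sum_{k=1}^Kf_k$, where each $f_k:\mathbb R^d\to\mathbb R$ is convex, and $x^*$ minimizes $F$ on $X$. We call the terms *arms*. An algorithm $\mathcal A$ makes at most $n$ pulls, each time choosing an arm and a point from the past answers and its own randomness. It outputs $\hat x\in X$ and has loss
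$$L_n(\mathcal A)=\mathbb E F(\hat x)-F(x^*).$$

We consider two kinds of arms.

- **Noisy arms.** Pulling arm $k$ at $x$ returns a fresh random vector $\xi$ with $\mathbb E\xi\in\partial f_k(x)$, $\mathbb E\|\xi\|^2\le\sigma_k^2$ and $\|\xi\|\le g_k$. Here $0<\sigma_k\le g_k\le\infty$ and $\sigma_k<\infty$. The law of $\xi$ may depend on $x$.
- **Exact arms.** The pull returns $f_k(x)$ and a fixed subgradient $f_k'(x)$ with $\|f'_k(x)\|\le g_k$, where $0<g_k<\infty$. We then set $\sigma_k=g_k$.

An average of $G_k$-Lipschitz losses on a ball of radius $D$ corresponds to $g_k=DG_k/K$. We write $\Sigma=\sum_k\sigma_k$.

If arm $k$ is drawn with probability $p_k$, then $v=\xi/p_k$ is an unbiased subgradient of $F$, and $\mathbb E\|v\|^2\le\sum_k\sigma_k^2/p_k$. The oracle allocation $p_k=\sigma_k/\Sigma$ makes this bound equal to $\Sigma^2$. Projected subgradient descent then has loss at most $\Sigma/\sqrt n$.

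An instance has *profile* $(\sigma,g)$ if the bounds above hold after some relabeling of its arms. The minimax loss is
$$\mathcal L_n(\sigma,g)=\sup_d\ \inf_{\mathcal A}\ \sup_{\text{noisy instances with profile }(\sigma,g)}L_n(\mathcal A),$$
and $\mathcal L^{\rm ex}_n(g)$ is defined in the same way for exact arms. In these definitions the algorithm may know the profile, but not the labeling. The two quantities that govern our results are
$$\Lambda_n=\Big(\sum_k\min\Big\{\frac{K^2g_k^2}{n^2},\frac{K\sigma_k^2}{n}\Big\}\Big)^{1/2},\qquad \rho_m=\max\Big\{\frac{\|g\|_1}{\sqrt{Km}},\frac{\|g_{>m}\|_2}{m}\Big\},$$
where $m\ge1$ is an integer and $g_{>m}$ omits the $m$ largest entries. The symbol $\asymp$ denotes equality up to absolute constants.

Both strategies use the adaptive step rule of [14]. Given vectors $w_1,w_2,\dots$, it sets $z_1=0$ and $z_{t+1}=\Pi\big(z_t-\sqrt2\,w_t/(\sum_{s\le t}\|w_s\|^2)^{1/2}\big)$, and it does not move while the denominator is zero. For every sequence, every $N$ and every $u\in X$, it satisfies
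$$\sum_{t\le N}\langle w_t,z_t-u\rangle\le\Big(8\sum_{t\le N}\|w_t\|^2\Big)^{1/2}.\tag{1}$$

## 3. Allocation Strategy Based on Second Moments

### 3.1 The SM-AS Algorithm

The *Second-Moment Allocation Strategy* gives each arm an index equal to its estimated root second moment plus a bonus. The bonus is the average of these estimates.

> **Initialize:** $W_{k,0}=0$ for all $k$, and $x_1=0$.
>
> **For** $t=1,\dots,n$:
> 1. Compute $B_{k,t}=\sqrt{W_{k,t-1}}+\frac1K\sum_j\sqrt{W_{j,t-1}}$.
> 2. Draw $k_t$ with probabilities $p_{k,t}\propto B_{k,t}$, uniformly if all indices are zero.
> 3. Pull $k_t$ at $x_t$, receive $\xi_t$, and set $v_t=\xi_t/p_{k_t,t}$.
> 4. Set $W_{k,t}=W_{k,t-1}+\mathbb I\{k=k_t\}\|\xi_t\|^2/p_{k,t}$.
> 5. Obtain $x_{t+1}$ from the adaptive step rule with $w_t=v_t$.
>
> **Output:** $\hat x=\frac1n\sum_tx_t$.

This sampler is a version of the one in [1] without regularization, using the half-uniform mixture of [9]. What is new in this section is the analysis.

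### 3.2 Loss Bound and Discussion

We first measure the quality of the allocation.

**Lemma 1.** *For noisy arms, SM-AS satisfies*
$$\mathbb E\sum_{t\le n}\|v_t\|^2\le5n\Sigma^2+8n^2\Lambda_n^2 .$$

**Theorem 1.** *For noisy arms and every $n\ge1$, the loss of SM-AS is at most $7\Sigma/\sqrt n+8\Lambda_n$.*

Both proofs are in Appendix A.

**Remark 1.** We have $n^2\Lambda_n^2\le K^2\|g\|_2^2$, whatever the horizon. Thus all the mistakes made about an arm cost as much as a constant number of pulls of that arm under uniform sampling.

**Remark 2.** In our normalization, the regret bound of [1] adds a term $\tilde O(K^{7/6}n^{-2/3}\max_kg_k)$ to the loss. Our term $\Lambda_n\le K\|g\|_2/n$ is smaller by a factor of at least $(n/K)^{1/3}$, and SM-AS needs no bound on the gradients. The comparator in [1] depends on the trajectory. Likewise, our proof allows $\sigma_k^2$ to be replaced by the expected second moment of arm $k$ averaged over the iterates. Remark 5 addresses the leading constant.

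## 4. Allocation Strategy Based on Pilot Runs

With exact arms, a pass through all arms detects any large subgradient at the tested point. One may therefore hope to pay one pass for each large arm, and nothing more. The obvious method is to discard any stretch of steps that uncovers such an arm. However, this decision depends on the sampling noise, so the retained steps are no longer unbiased. The same difficulty underlies the contrast between Gaussian and Rademacher arms in [2]. We therefore take the decision on a pilot run and make the move with a fresh run.

### 4.1 The PE-AS Algorithm

The *Pilot-and-Envelope Allocation Strategy* takes an integer $m\ge1$ and an accuracy $\varepsilon>0$. It sets
$$b=\varepsilon\sqrt m,\qquad\beta=\frac b{\sqrt K},\qquad\lambda=10\,\varepsilon m,\qquad\omega_t=\frac{2t}{K(K+1)},\qquad\Omega_t=\sum_{s\le t}\omega_s .$$
The index $B_k$ is the maximum of $\beta$ and the norms of all subgradients returned so far by arm $k$. It is updated after every pull. An arm is *marked* once $B_k>b$. The algorithm has three subroutines.

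> **Sample**$(x)$. Compute $p_j=B_j/\sum_iB_i$, draw $k\sim p$, and pull $k$ at $x$. If this pull makes $k$ marked, let $s=$ Repair$(k,x)$. Otherwise let $s=f'_k(x)$. Return $v=s/p_k$.
>
> **Repair**$(k,x)$. Run $K$ steps of the adaptive step rule with $w_i=f'_k(z_i)-s_i$, where $s_i=b(x-z_i)/\|x-z_i\|$, and $s_i=0$ if $z_i=x$. Return $\frac1K\sum_is_i$.
>
> **Run**$(y)$. For $t=1,\dots,K$, let $x_t=\Pi\big(y-\frac1{\lambda\Omega_t}\sum_{s<t}\omega_sv_s\big)$ and $v_t=$ Sample$(x_t)$. Return $\bar x=\sum_t\omega_tx_t$ and $y^+=\Pi\big(y-\frac1\lambda\sum_t\omega_tv_t\big)$.

The main loop is as follows.

> **Initialize:** $y=0$.
>
> **Repeat** until $m$ rounds have been accepted:
> 1. (Pilot) Call Run$(y)$ and keep only $\bar x$.
> 2. (Check) Pull every arm at $\bar x$.
> 3. If an arm became marked in steps 1–2, reject the round and leave $y$ unchanged.
> 4. (Move) Otherwise accept $\bar x$, call Run$(y)$ again with fresh randomness, and replace $y$ by the resulting $y^+$.
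>
> **Output:** the average of the $m$ accepted points.

Run is weighted dual averaging [16] on a proximal subproblem, used as in gradient sliding [6]. Repair replaces an unexpectedly large subgradient by an approximate subgradient of the largest $b$-Lipschitz minorant of the arm.

### 4.2 Loss Bound and Discussion

**Lemma 2.** *Suppose that the arms are exact and $\varepsilon\ge\rho_m$. On every sample path, PE-AS marks at most $2m$ arms, runs at most $3m$ rounds, and makes at most $9Km$ pulls. The outputs of all calls to Sample satisfy*
$$\sum\|v\|^2\le28K^2m^2\varepsilon^2 .$$

**Theorem 2.** *Under the assumptions of Lemma 2, the loss of PE-AS is at most $35\varepsilon$. In particular, $\mathcal L^{\rm ex}_n(g)\le35\rho_m$ whenever $n\ge9Km$.*

Both proofs are in Appendix B.

**Remark 3.** The $m$ largest arms enter $\rho_m$ only through the oracle term. If the other arms are negligible, the oracle rate is reached after $O(m)$ passes.

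**Remark 4.** No knowledge of the profile is needed to reach a given accuracy. Let $m_\varepsilon=\min\{m:\rho_m\le\varepsilon\}$. Run PE-AS with $m=1,2,4,\dots$, evaluate $F$ at each output using $K$ pulls, and keep the best one. From $40Km_\varepsilon$ pulls onward, the loss is at most $35\varepsilon$. This is our only use of function values.

**Remark 5.** The running-maximum index also recovers the leading constant of the oracle. Consider noisy or exact arms with $\sigma=g$, and suppose that the two numbers $\Sigma$ and $\|g\|_2$ are known. Let $\chi=(K\|g\|_2/(\Sigma\sqrt n))^{2/3}$. Sampling in proportion to this index with $\beta=\chi\Sigma/K$, and taking plain subgradient steps, gives loss at most $(1+\chi)^{3/2}\,\Sigma/\sqrt n$ (Appendix B.4).

## 5. Lower Bounds

**Theorem 3.** *For every profile:*

*(a) Both $\mathcal L_n(\sigma,g)$ and $\mathcal L_n^{\rm ex}(g)$ are at least $\Sigma/\sqrt{n+1}$. This holds even if the labeling is known.*

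*(b) If $n\ge K$, then $\mathcal L_n(\sigma,g)\ge\Lambda_n/28$.*

*(c) If $n\le Km/12$, then $\mathcal L^{\rm ex}_n(g)\ge\rho_m/8$.*

Part (a) is the classical bound of [10], and we prove it with the function used in [5]. Part (c) builds on the chains of Woodworth and Srebro [15]. We use many chains in parallel, at the scales given by the profile, and hide each link in its own arm. That arm looks negligible until the preceding link has been found.

**Corollary 1.**

*(i) For $n\ge K$, $\ \mathcal L_n(\sigma,g)\asymp\Sigma/\sqrt n+\Lambda_n$.*

*(ii) If $m_\varepsilon>64$, the least $n$ with $\mathcal L^{\rm ex}_n(g)\le\varepsilon$ is $\asymp Km_\varepsilon$.*

*(iii) For $n\ge K$,*
$$\sup_{\|g\|_1\le1}\mathcal L_n(g,g)\asymp\frac1{\sqrt n}+\frac Kn,\qquad\sup_{\|g\|_1\le1}\mathcal L^{\rm ex}_n(g)\asymp\frac1{\sqrt n}+\Big(\frac Kn\Big)^{3/2}.$$
*Each upper bound in (iii) is attained by one algorithm for all such profiles.*

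The proofs are in Appendix C.

**Remark 6.** If only the second moments are bounded, then $\Lambda_n=\sqrt{K/n}\,\|\sigma\|_2$, which is the guarantee of uniform sampling. Some control of the tails is therefore necessary for adaptive sampling to improve the minimax rate.

## 6. Conclusions and Open Questions

We have determined the cost of learning the importance weights in nonsmooth convex optimization. With bounded noise, every arm contributes to it through the Euclidean norm of the profile. With exact subgradients, $m$ passes remove the contribution of the $\Theta(m)$ largest arms. In both cases, an allocation proportional to an optimistic index is optimal. Three questions remain.

- *Fixed budget.* PE-AS takes the target accuracy as input. Can one algorithm that knows only $n$ attain the bound of Theorem 2 for all profiles at once?
- *Dimension.* Parts (a) and (c) of Theorem 3 use a large dimension. What is the price when $d$ is small compared with $K$?
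- *Second-order terms.* Is the excess over $\Sigma/\sqrt n$ in Remark 5 of the optimal order as $\chi\to0$?

## Appendix A. Loss Bound for the SM-AS Algorithm

### A.1 Basic Tools

We recall why (1) holds. Let $V=\sum_{t\le N}\|w_t\|^2$. Projected descent with nonincreasing steps $\alpha_t$ on a set of diameter 2 has regret at most $2/\alpha_N+\frac12\sum_t\alpha_t\|w_t\|^2$. For the stated steps, the first term equals $\sqrt{2V}$. The second is at most $\sqrt{2V}$, because $\sum_ta_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_ta_t}$ for nonnegative $a_t$.

### A.2 Allocation Performance

*Proof of Lemma 1.* Let $\Delta_t=\|\xi_t\|^2/p_{k_t,t}$, so that $\|v_t\|^2=\Delta_t/p_{k_t,t}$. Let $Z=\sum_k\sqrt{W_{k,n}}$. The definition of the index gives $p_{k,t}\ge1/(2K)$, and also $p_{k,t}\ge\sqrt{W_{k,t-1}}/(2Z)$ whenever $W_{k,t-1}>0$. Call pull $t$ a *surprise* if $\Delta_t>W_{k_t,t-1}$.

**Step 1. Pulls that are not surprises.** Let $k=k_t$ and $0<\Delta_t\le W_{k,t-1}$. Then $\sqrt{W_{k,t}}+\sqrt{W_{k,t-1}}\le(1+\sqrt2)\sqrt{W_{k,t-1}}$, so
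$$\|v_t\|^2\le\frac{2Z\Delta_t}{\sqrt{W_{k,t-1}}}\le5Z\big(\sqrt{W_{k,t}}-\sqrt{W_{k,t-1}}\big).$$
Together these pulls contribute at most $5Z^2$. Conditioning on the past at each step gives $\mathbb EW_{k,n}\le n\sigma_k^2$. By Minkowski's inequality, $\mathbb EZ^2\le n\Sigma^2$.

**Step 2. The last surprise.** Fix an arm $k$ that has a surprise, and let $t$ be the time of its last one. The increments of all its surprises sum to at most
$$W_{k,t-1}+\Delta_t<2\Delta_t\le4Kg_k^2 .$$
They also sum to at most $W_{k,n}$. Since $1/p_{k,s}\le2K$, the surprises of arm $k$ contribute at most $\min\{8K^2g_k^2,\,2KW_{k,n}\}$. The expectation of this quantity is at most $8\min\{K^2g_k^2,Kn\sigma_k^2\}$. Summing over $k$ gives $8n^2\Lambda_n^2$. ∎

### A.3 Loss Bound

*Proof of Theorem 1.* Given the past, the mean of $v_t$ is a subgradient of $F$ at $x_t$. Convexity, (1), Jensen's inequality and Lemma 1 give
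$$L_n\le\frac1n\,\mathbb E\sum_t\langle v_t,x_t-x^*\rangle\le\frac1n\sqrt{40n\Sigma^2+64n^2\Lambda_n^2}\le\frac{7\Sigma}{\sqrt n}+8\Lambda_n.\qquad∎$$

## Appendix B. Loss Bound for the PE-AS Algorithm

### B.1 Basic Tools

The Pasch–Hausdorff envelope [11] of arm $k$ is
$$f_k^b(x)=\min_{z\in X}\{f_k(z)+b\|x-z\|\}.$$
It is convex and continuous, and $f_k^b\le f_k$ on $X$. If $x\in X$ and $\|f_k'(x)\|\le b$, the subgradient inequality gives $f_k(z)+b\|x-z\|\ge f_k(x)$ for all $z$. Hence $f_k^b(x)=f_k(x)$ at such a point.

**Lemma 3.** *If $g_k>b$, the vector $s$ returned by Repair$(k,x)$ satisfies $\|s\|\le b$ and*
$$\langle s,x-u\rangle\ge f_k^b(x)-f_k(u)-6g_k/\sqrt K\qquad\text{for all }u\in X.$$

*Proof.* Each $s_i$ has norm at most $b$, and $\langle s_i,x-z_i\rangle=b\|x-z_i\|$. Therefore
$$\langle w_i,z_i-u\rangle\ge f_k(z_i)-f_k(u)+b\|x-z_i\|+\langle s_i,u-x\rangle\ge f_k^b(x)-f_k(u)+\langle s_i,u-x\rangle .$$
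Average over $i$. Since $\|w_i\|\le2g_k$, inequality (1) bounds the average of the left side by $\sqrt{32}\,g_k/\sqrt K$. ∎

**Lemma 4.** *Consider a call Run$(y)$, and let $r(x)=\frac\lambda2\|x-y\|^2$. On every sample path, for all $u\in X$ and $1\le\tau\le K$,*
$$\sum_{t\le\tau}\omega_t\big[\langle v_t,x_t-u\rangle+r(x_t)-r(u)\big]\le\frac2{\lambda K^2}\sum_{t\le\tau}\|v_t\|^2 .$$
*For $\tau=K$, the inequality remains true when $\frac\lambda2\|u-y^+\|^2$ is added to the left side.*

*Proof.* Let $\psi_t=\sum_{s\le t}\omega_s(\langle v_s,\cdot\rangle+r)$, with $\psi_0=0$. All minima below are over $X$. The point $x_t$ minimizes $\psi_{t-1}+\omega_tr$, which is $\lambda\Omega_t$-strongly convex. So for $x\in X$,
$$\psi_t(x)\ge\psi_{t-1}(x_t)+\omega_tr(x_t)+\frac{\lambda\Omega_t}2\|x-x_t\|^2+\omega_t\langle v_t,x\rangle .$$
It follows that
$$\min\psi_t\ge\min\psi_{t-1}+\omega_t\big[\langle v_t,x_t\rangle+r(x_t)\big]-\frac{\omega_t^2\|v_t\|^2}{2\lambda\Omega_t}.$$
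Sum over $t\le\tau$, and use $\omega_t^2/\Omega_t\le4/K^2$ and $\min\psi_\tau\le\psi_\tau(u)$. For $\tau=K$ we have $\Omega_K=1$, and $y^+$ minimizes $\psi_K$. Thus $\min\psi_K\le\psi_K(u)-\frac\lambda2\|u-y^+\|^2$. ∎

### B.2 Allocation Performance

*Proof of Lemma 2.* The assumption $\varepsilon\ge\rho_m$ means that
$$\|g\|_1\le K\beta=b\sqrt K,\qquad\|g_{>m}\|_2^2\le mb^2 .\tag{2}$$

**Step 1. Number of pulls.** By (2), at most $2m$ arms have $g_k>b$, and only these can become marked. Every rejected round marks a new arm, so there are at most $3m$ rounds. The pilots and the $m$ moves make at most $4Km$ calls to Sample. The checks use at most $3Km$ pulls. Repair is called at most once per marked arm, which adds at most $2Km$ pulls. The total is at most $9Km$.

**Step 2. Failures of the index.** At all times, $\sum_kB_k\le K\beta+\|g\|_1\le2K\beta$. In particular, $p_k\ge1/(2K)$.

Consider a call to Sample that draws arm $k$. Let $B$ and $B'$ be the index of $k$ before and after the call, and put $\kappa=\max\{1,\|s\|/B\}$. Then $\|v\|\le2K\beta\kappa$. We split the calls that draw $k$ into two groups.

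- If $B\le b$, then $\|s\|\le\min\{B',b\}$, so $\kappa\le\min\{B',b\}/\min\{B,b\}$. The index never decreases, so the product of $\kappa$ over this group is at most $\max\{1,\min\{g_k,b\}/\beta\}$.
- If $B>b$, then $\kappa\le B'/B$. The product over this group is at most $\max\{1,g_k/b\}$.

For numbers $\kappa_i\ge1$,
$$\sum_i(\kappa_i^2-1)\le\prod_i\kappa_i^2-1.\tag{3}$$
Applying (3) to each group of each arm gives
$$\sum\kappa^2\le4Km+\frac{\sum_k\min\{g_k,b\}^2}{\beta^2}+\frac{\|g\|_2^2}{b^2}.$$
By (2), the second term is at most $2mb^2/\beta^2=2Km$ and the third is at most $K$. Hence
$$\sum\|v\|^2\le4K^2\beta^2\cdot7Km=28K^2m^2\varepsilon^2.\qquad∎$$

### B.3 Loss Bound

*Proof of Theorem 2.* Let $y_j$ be the value of $y$ at the start of round $j$, and let $S_j$ be the set of arms marked at that time. Put $\phi_{j,k}=f_k$ for $k\in S_j$, and $\phi_{j,k}=f_k^b$ otherwise. Define
$$\Phi_j=\sum_k\phi_{j,k},\qquad P_j=\Phi_j+\frac\lambda2\|\cdot-y_j\|^2,\qquad P_j^*=\min_XP_j=P_j(u_j).$$
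All these objects are determined by the history before round $j$.

**Step 1. One call to Sample.** Consider a call at $x_t$ in round $j$. Let $s_{t,k}$ be the vector $s$ that would be used if arm $k$ were drawn. Let $\eta_{t,k}=6g_k/\sqrt K$ if that draw would trigger Repair, and $\eta_{t,k}=0$ otherwise. Both are determined before the draw. For every $u\in X$,
$$\langle s_{t,k},x_t-u\rangle+\eta_{t,k}\ge\phi_{j,k}(x_t)-f_k(u).\tag{4}$$
Without Repair, this follows from convexity and $f_k\ge\phi_{j,k}$. With Repair, the arm is outside $S_j$, and (4) is Lemma 3.

Suppose in addition that no arm has yet become marked during round $j$. Then every $k\notin S_j$ has $\|s_{t,k}\|\le b$. For such an arm, (4) at a point $z\in X$ gives
$$\langle s_{t,k},x_t-u\rangle+\eta_{t,k}\ge\phi_{j,k}(x_t)-f_k(z)-b\|u-z\|.$$
Optimizing over $z$ replaces $f_k(u)$ by $\phi_{j,k}(u)$ in (4). For $k\in S_j$ these two values are equal.

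Write $e_t=\eta_{t,k_t}/p_{k_t}$, where $k_t$ is the arm drawn, and let $\mathbb E_t$ be the expectation given the history before the draw. Summing over $k$, for any $u\in X$ determined by this history,
$$\mathbb E_t\big[\langle v_t,x_t-u\rangle+e_t\big]\ge\Phi_j(x_t)-F(u).\tag{5}$$
If no arm has yet become marked during round $j$, we have the stronger bound
$$\mathbb E_t\big[\langle v_t,x_t-u\rangle+e_t\big]\ge\Phi_j(x_t)-\Phi_j(u).\tag{6}$$

**Step 2. Total cost of the runs.** Define the cost of a call to Run as
$$\frac2{\lambda K^2}\sum_t\|v_t\|^2+\sum_t\omega_te_t.$$
Let $C_j$ and $C'_j$ be the costs of the pilot and the move in round $j$, with value zero for a call that does not take place. Each arm triggers Repair at most once. Moreover, $\omega_t\le2/K$ and $1/p_k\le2K$. By Lemma 2 and (2), on every path,
$$\sum_j(C_j+C_j')\le\frac{56m^2\varepsilon^2}\lambda+\frac{24\|g\|_1}{\sqrt K}\le5.6\,m\varepsilon+24\sqrt m\,\varepsilon\le30\,m\varepsilon .\tag{7}$$

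**Step 3. The pilot.** Condition on the history before round $j$, and suppose that this round takes place. Let $\tau$ be the first step of the pilot at which an arm becomes marked, with $\tau=K$ if there is none. The event $\{t\le\tau\}$ is determined before draw $t$, and (6) holds on it. Lemma 4 with $u=u_j$ then yields
$$\mathbb E\sum_{t\le\tau}\omega_t\big(P_j(x_t)-P_j^*\big)\le\mathbb EC_j .$$
Every summand on the left is nonnegative, so we may restrict the expectation to the event $A_j$ that the round is accepted.

On $A_j$ we have $\tau=K$, and every arm outside $S_j$ returned a subgradient of norm at most $b$ at the pilot point $\bar x_j$. Therefore
$$F(\bar x_j)=\Phi_j(\bar x_j)\le P_j(\bar x_j)\le\sum_{t\le K}\omega_tP_j(x_t).$$
We conclude that
$$\mathbb E\big[\mathbb I_{A_j}(F(\bar x_j)-P_j^*)\big]\le\mathbb EC_j.\tag{8}$$

**Step 4. The move.** The event $A_j$ is determined before the move starts, so (5) applies to each step of the move. Use the last part of Lemma 4 with $u=x^*$, together with $P_j(x_t)\ge P_j^*$. Since $y_{j+1}=y_j$ outside $A_j$, we obtain
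$$\mathbb E\big[\mathbb I_{A_j}(P_j^*-F(x^*))\big]\le\frac\lambda2\,\mathbb E\big[\|x^*-y_j\|^2-\|x^*-y_{j+1}\|^2\big]+\mathbb EC'_j.\tag{9}$$

**Step 5. Summation.** For a round that does not take place, let $A_j$ fail and keep $y$ fixed, so that both sides of (8) and (9) vanish. Add (8) and (9), take total expectations, and sum over $j\le3m$. Using $y_1=0$ and (7),
$$\mathbb E\sum_j\mathbb I_{A_j}\big(F(\bar x_j)-F(x^*)\big)\le\frac\lambda2+30\,m\varepsilon=35\,m\varepsilon .$$
Exactly $m$ rounds are accepted, so convexity completes the proof. ∎

### B.4 Proof of Remark 5

Without marking or repairs, the product of the ratios $\kappa$ of arm $k$ is at most $\max\{1,g_k/\beta\}$. The indices sum to at most $\Sigma+K\beta$. By (3), on every path,
$$\sum_{t\le n}\|v_t\|^2\le V:=(\Sigma+K\beta)^2\big(n+\|g\|_2^2/\beta^2\big)=(1+\chi)^3n\Sigma^2.$$
Projected subgradient descent started at $0$, with step $V^{-1/2}$ and averaged iterates, has loss at most $\sqrt V/n$. ∎

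## Appendix C. Lower Bounds

### C.1 Basic Tools

In each proof we draw the instance at random and bound the average loss of an arbitrary algorithm.

Parts (a) and (c) use independent *hidden vectors*. Each is uniform on the unit sphere of its own block of $d_0$ coordinates, so they are orthonormal. If $x$ is independent of two hidden vectors $h$ and $h'$, Chebyshev's inequality gives, for every $\alpha>0$,
$$\mathbb P\big(\langle h-h',x\rangle>\alpha\|x\|\big)\le\frac1{\alpha^2d_0}.\tag{10}$$

We run the algorithm against a simulated oracle, and use (10) to show that all simulated answers are correct with probability tending to one as $d_0\to\infty$. The convergence is uniform over algorithms. Our objectives are bounded on $X$ uniformly in $d_0$. It therefore suffices to bound the loss of the simulated run.

### C.2 The Oracle Term

*Proof of Theorem 3(a).* Fix $\delta>0$, and let $f_k=\sigma_kH$, where
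$$H(x)=\frac1{1+n\delta}\max_{1\le j\le n+1}\big\{\langle h_j,x\rangle+(n+1-j)\delta\|x\|\big\}.$$
The function $H$ is convex and 1-Lipschitz. The oracle is deterministic and uses the smallest maximizing index. This is a valid instance in both models.

The simulation answers pull $t$ using only the indices $j\le t$. Its query point $x_t$ is then independent of $h_t,\dots,h_{n+1}$. The answer can be wrong only if $\langle h_j-h_t,x_t\rangle>\delta\|x_t\|$ for some $j>t$, so (10) applies.

The simulated output is independent of $h_{n+1}$, which gives $\mathbb EH(\hat x)\ge0$. At the point $-\sum_jh_j/\sqrt{n+1}$, the value of $H$ is $(n\delta-(n+1)^{-1/2})/(1+n\delta)$. Let $d_0\to\infty$ and then $\delta\to0$. ∎

### C.3 Noisy Arms

*Proof of Theorem 3(b).*

**Step 1. The instance.** Let $d=K$, $q=K/(8n)$ and $c_i=\min\{g_i,\sigma_i/\sqrt q\}$. Draw independent uniform signs $\zeta_i$, and assign the labels $1,\dots,K$ to the arms by a uniform permutation. At any point, the arm with label $i$ returns $c_i\zeta_i$ times the $i$-th basis vector with probability $q$, and zero otherwise.

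This instance has the required profile. Its objective is $F(x)=\langle w,x\rangle$ with $w_i=qc_i\zeta_i$. The number $\|w\|$ is deterministic and at least $\Lambda_n/8$.

**Step 2. Each label often stays hidden.** A label is *revealed* when its arm first returns a nonzero vector. A zero answer has the same probability under every label. So, given the history, the unrevealed labels are uniformly assigned to the remaining arms, and their signs are still uniform.

While at most $K/2$ labels are revealed, a pull reveals a given label with probability at most $2q/K$. The expected number of revealed labels is at most $qn$. By Markov's inequality, each label is revealed with probability at most
$$\frac{2qn}K+\frac{qn}{K/2}=\frac12 .$$

**Step 3. The loss.** Let $\tilde w$ be the restriction of $w$ to the revealed labels. It is the conditional mean of $w$ given the final history, and $\mathbb E\|\tilde w\|^2\le\|w\|^2/2$. Hence $\mathbb EF(\hat x)\ge-\|w\|/\sqrt2$, whereas $F(x^*)=-\|w\|$. The loss is at least $(1-1/\sqrt2)\Lambda_n/8\ge\Lambda_n/28$. ∎

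### C.4 Exact Arms

*Proof of Theorem 3(c).* Since $n+1\le Km$, part (a) gives the lower bound $\|g\|_1/\sqrt{Km}$. If $m>K/4$, this is at least $\rho_m/2$. It remains to prove the lower bound $\|g_{>m}\|_2/(8m)$ when $m\le K/4$.

**Step 1. The scales.** Sort $g$ in nonincreasing order. Let $M=\lfloor K/(4m)\rfloor\ge1$, and let $a_c=g_{cm}$ for $c=1,\dots,M$. Monotonicity gives $m\sum_{c\le\lfloor K/m\rfloor}g_{cm}^2\ge\|g_{>m}\|_2^2$. Since $\lfloor K/m\rfloor\le7M$, it also gives
$$\|a\|_2^2\ge\frac{\|g_{>m}\|_2^2}{7m}.\tag{11}$$
Put $\theta_c=a_c/(\sqrt m\,\|a\|_2)$.

**Step 2. The instance.** Take hidden vectors $h_{c,j}$ for $c\le M$ and $j\le m$. Chain $c$ consists of the $m$ *links*
$$\ell_{c,1}(x)=\theta_c-\langle h_{c,1},x\rangle,\qquad\ell_{c,j}(x)=\langle h_{c,j-1}-h_{c,j},x\rangle\quad(2\le j\le m).$$
Place the $Mm\le K/4$ links in distinct arms, uniformly at random and independently of the hidden vectors. Fix $0<\delta\le g_K$. The arm holding link $(c,j)$ is the function
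$$\max\Big\{\frac{a_c}{\sqrt2}\,\ell_{c,j}(x),\ \delta\|x\|\Big\},$$
and every other arm is $\delta\|x\|$. In a tie, the oracle answers as for $\delta\|x\|$.

The arm holding $(c,j)$ is $a_c$-Lipschitz, and $a_c\le g_{(c-1)m+j}$. So the instance has profile $g$. All links vanish at the unit vector $\sum_{c,j}\theta_ch_{c,j}$, which gives $F(x^*)\le K\delta$.

**Step 3. The simulation.** Initially no link is *found*. The first link of each chain that has not been found is *active*. When the algorithm pulls an arm holding an active link, that link becomes found, whatever the query point. An arm whose link is found, including one found at the current pull, answers truthfully. Every other arm answers as $\delta\|x\|$.

The simulated answers involve only the vectors of found links. So, given the placement and the history, the other hidden vectors remain independent and uniform. An answer can be wrong only for a link $(c,j)$ that is neither found nor active. In that case $j\ge2$, and neither $(c,j-1)$ nor $(c,j)$ has been found. By (10), some answer is wrong with probability at most $ng_1^2/(\delta^2d_0)$.

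**Step 4. Speed of discovery.** Fix a chain, and consider a pull made while this chain has an active link. Call the pull *early* if at most $K/4$ earlier pulls have been made since that link became active, and *late* otherwise.

Condition on the hidden vectors, the randomness of the algorithm, the positions of all other links, and the history including the times at which links were found. The active link can lie in any arm that holds no other link and has not been pulled since the link became active. All these positions produce the same history, so they are equally likely. At an early pull there are at least $K/2$ of them. An early pull thus finds the link with probability at most $2/K$.

Each link found at a late pull has used more than $K/4$ pulls. Within a chain these periods are disjoint, so at most $4n/K$ links are found in this way. The expected number of found links of the chain is therefore at most $6n/K\le m/2$. By Markov's inequality, the event $U_c$ that link $(c,m)$ is never found has probability at least $1/2$.

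**Step 5. The loss.** All arms are nonnegative, and the links of a chain telescope. Hence
$$F(\hat x)\ge\sum_c\mathbb I_{U_c}\,\frac{a_c}{\sqrt2}\big(\theta_c-\langle h_{c,m},\hat x\rangle\big).$$
On $U_c$, the vector $h_{c,m}$ has conditional mean zero given the simulated run. With (11),
$$\mathbb EF(\hat x)\ge\frac{\sum_ca_c\theta_c}{2\sqrt2}=\frac{\|a\|_2}{2\sqrt{2m}}\ge\frac{\|g_{>m}\|_2}{2\sqrt{14}\,m}.$$
Let $d_0\to\infty$ and then $\delta\to0$, and note that $2\sqrt{14}<8$. ∎

### C.5 Proof of Corollary 1

**(i)** This combines Theorem 1 with parts (a) and (b) of Theorem 3.

**(ii)** For every integer $i\ge1$, we have $\rho_{im}\le\rho_m/\sqrt i$. By Theorem 2, $9\cdot35^2Km_\varepsilon$ pulls therefore suffice.

Conversely, let $m=\lfloor(m_\varepsilon-1)/64\rfloor\ge m_\varepsilon/128$. Since $64m<m_\varepsilon$, we have $\rho_m\ge8\rho_{64m}>8\varepsilon$. By Theorem 3(c), more than $Km/12$ pulls are needed.

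**(iii)** If $\sigma=g$ and $n\ge K$, then $\Lambda_n=K\|g\|_2/n$. The first formula follows from (i), using a profile with $g_1\ge1/2$ for the lower bound.

For exact arms with $\|g\|_1\le1$, every entry of $g_{>m}$ is at most $1/m$, so $\|g_{>m}\|_2^2\le1/m$. If $n\ge9K$, apply Theorem 2 with $m=\lfloor n/(9K)\rfloor$ and $\varepsilon=\max\{(Km)^{-1/2},m^{-3/2}\}$. If $n<9K$, output $0$, whose loss is at most $1$.

For the lower bound, Theorem 3(a) gives the term $n^{-1/2}$. Let $m=\lceil12n/K\rceil\le13n/K$. If $2m\le K$, take $2m$ entries equal to $1/(4m)$ and the others small enough that $\|g\|_1\le1$. Then $\rho_m\ge m^{-3/2}/4$, and Theorem 3(c) gives the term $(K/n)^{3/2}$. If $2m>K$, then $n>K^2/26$, so $(K/n)^{3/2}\le26\,n^{-1/2}$ and the first term suffices. ∎
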